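# Differential Transcendence of Particle Distributions in the O'Connell Process with Zero or Generic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the O'Connell process with $N\ge2$ particles under its special entrance law. The distribution function of the first particle, softened by the Gumbel law, is a Fredholm determinant of rank $N$. We ask how far this extends to other particles and other softenings. Soften the distribution function of one particle by any nonzero finite measure with an exponential moment, and regard it as a function of time and position. For zero drift, and for almost every drift, we prove that it satisfies an algebraic partial differential equation exactly when two conditions hold. The particle must be the first or the last, and the Laplace transform of the measure must be, respectively, $\Gamma(1+s)$ or $\Gamma(1-s)$ times a finite sum of exponentials with rational-function coefficients. The remaining cases include every interior particle and the unsoftened free energy of the O'Connell–Yor polymer. At these drifts they admit no finite-rank Fredholm formula with differentially algebraic factors, and no determinantal representation by finitely many complex Brownian motions with meromorphic weights of sub-Gaussian growth.

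**Keywords** O'Connell process · Complex Brownian motions · Fredholm determinants · Whittaker functions · Differential transcendence

## 1 Introduction

### 1.1 Background

Let $V(x)=\sum_{j<N}e^{-r_j}$, with $r_j=x_{j+1}-x_j$, be the Toda potential on $\mathbb R^N$, and let $\psi_z(x)$ be the class-one Whittaker function. The O'Connell process $X(t)$ with drift $\nu\in\mathbb R^N$ has generator $\frac12\Delta+\nabla\log\psi_\nu\cdot\nabla$. We always use the special entrance law of [OCo, Theorem 3.1], under which $X(t)$ has density

$$
e^{-t|\nu|^2/2}\psi_\nu(x)\vartheta_t(x),\qquad \vartheta_t(x)=\int\psi_{-z}(x)e^{tz\cdot z/2}s_N(z)\,dz. \tag{1.1}
$$

Throughout, $z\cdot w=\sum z_jw_j$, $\Sigma z=\sum z_j$ and $dz=\prod dz_j/(2\pi i)$. Contours are imaginary axes unless we say otherwise. The Sklyanin density is

$$
s_n(z)=\frac1{n!}\prod_{j\ne l}\frac1{\Gamma(z_j-z_l)}=\frac1{n!}\prod_{j<l}\frac{(z_l-z_j)\sin\pi(z_j-z_l)}{\pi}. \tag{1.2}
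$$

For $\nu=0$, the variable $-X_1(t)$ has the law of the logarithm of the O'Connell–Yor partition function. The process with characteristic length $a>0$ is $aX(t/a^2)$ with $\nu=a\widehat\nu$, and its combinatorial limit $a\to0$ is the noncolliding Brownian motion. By this scaling it is enough to treat $a=1$.

Put $\Theta(x)=\exp(-e^{-x})$. Borodin and Corwin [BC] expressed $\mathbb E^\nu[\Theta(X_1(t)-h)]$ as a Fredholm determinant. For distinct $\nu_j\in(-\frac12,\frac12)$, Katori [Kat] brought it to the form $\operatorname{Det}(1-\mathcal K)$ on $(-\infty,h)$, with the rank $N$ kernel

$$
\mathcal K(x,x')=\sum_{j=1}^Ne^{\nu_jx-t\nu_j^2/2}\int\Phi_j(z)e^{tz^2/2-x'z}dz,\qquad
\Phi_j(z)=\Gamma(1+z-\nu_j)\prod_{l\ne j}\frac{\Gamma(\nu_l-\nu_j)}{\Gamma(\nu_l-z)}. \tag{1.3}
$$

He then interpreted this formula through $N$ independent complex Brownian motions (CBMs), observed at time $1/t$ and weighted by the $\Phi_j$; see Remark 2. For the noncolliding Brownian motion, formulas of these two kinds are available for every particle, and no softening is needed [KT]. It is therefore natural to ask whether another kernel, a larger rank or other weights would give the law of $X_2(t)$, or would allow $\Theta$ to be replaced by another function.

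Later work has found more structure in the same observable. Imamura and Sasamoto [IS] and Cafasso and Claeys [CC] represented it by signed biorthogonal measures. Rodriguez [Rod] and Bothner, Cafasso, Jaconelli and Tarricone [BCJT] connected it with non-abelian and integro-differential integrable systems. Both [Kat] and [IS] comment on the lack of determinantal structure in (1.1). We know of no earlier theorem that excludes finite-rank formulas for the other particles.

Some restriction on the formulas is necessary, since every distribution function with a density is a Fredholm determinant of rank one. We use the fact that (1.3) is assembled from finitely many solutions of heat equations. This forces its determinant to satisfy an algebraic differential equation in $(t,h)$.

### 1.2 Main Results

An analytic function $u(t,h)$ is *differentially algebraic* (D-algebraic) if a nonzero polynomial relation over $\mathbb C$ holds among $t$, $h$ and finitely many of the derivatives $\partial^\alpha u=\partial_t^{\alpha_1}\partial_h^{\alpha_2}u$. Otherwise it is *D-transcendental*. The same terms apply to functions of one variable.

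A *softening* is a nonzero complex measure $\mu$ on $\mathbb R$ with $\int e^{\kappa|x|}|\mu|(dx)<\infty$ for some $\kappa>0$. For $N\ge2$ and $1\le k\le N$ we set

$$
\phi(x)=\mu((-\infty,x)),\qquad \widehat\mu(s)=\int e^{-sx}\mu(dx),\qquad u^\nu(t,h)=\mathbb E^\nu[\phi(X_k(t)-h)].
$$

The choice $\phi=\Theta$ has $\widehat\mu(s)=\Gamma(1+s)$. The choice $\mu=\delta_0$ gives $u^\nu=\mathbb P^\nu[X_k(t)>h]$.

**Proposition 1.1** *Let $k\le N-1$. If $u^0$ is D-algebraic, then so is*

$$
R(s)=\widehat\mu(s)/\Gamma(1+s).
$$

Let $\mathcal Q$ be the class of finite sums $\sum_jq_j(s)e^{b_js}$ with $q_j\in\mathbb C(s)$ and $b_j\in\mathbb C$. We say that $(k,\mu)$ is of *Gumbel type* if

$$
k=1\ \text{ and }\ \frac{\widehat\mu(s)}{\Gamma(1+s)}\in\mathcal Q,\qquad\text{or}\qquad k=N\ \text{ and }\ \frac{\widehat\mu(s)}{\Gamma(1-s)}\in\mathcal Q .
$$

**Theorem 1.2** *Fix $N\ge2$, $1\le k\le N$ and a softening $\mu$.*

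*(i) If $(k,\mu)$ is of Gumbel type, then $u^\nu$ is D-algebraic for every $\nu\in\mathbb R^N$.*

*(ii) Otherwise $u^\nu$ is D-transcendental for $\nu=0$ and for almost every $\nu\in\mathbb R^N$. On each line through the origin, at most countably many $\nu$ are exceptional.*

For the drifts in (ii), the theorem has these consequences.

1. No softening of an interior particle satisfies an algebraic partial differential equation in $(t,h)$, of any order or degree.
2. The same is true of the distribution function of the polymer free energy, and of its Gaussian and logistic softenings.
3. For $k=1$, convolving the Gumbel law with an exponential, uniform or finitely supported law preserves D-algebraicity. Convolving it with a Gaussian law destroys it.

In terms of the characteristic length, (ii) covers every $a>0$ when $\widehat\nu=0$, and all but countably many $a>0$ for any given $\widehat\nu$. The theorem gives the following lower bound.

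**Corollary 1.3** *Let $(k,\mu)$ not be of Gumbel type, and let $\nu$ be zero or any other non-exceptional drift. Then on no nonempty open set of $(t,h)$ is $u^\nu$ a polynomial, with coefficients analytic in $t$, in finitely many functions of the following kinds.*

*(a) Integrals $\int_{-\infty}^hf(t,x)g(t,x)\,dx$ that are analytic in $(t,h)$, with $f$ and $g$ D-algebraic.*

*(b) Averages $\mathbf E^b[\Phi(Z(1/t))\mathbf 1_{(\Re Z(1/t)<h/t)}]$ over a CBM $Z$ started at $b\in\mathbb R$. Here $\Phi(z)e^{-\epsilon|z|^2}$ is integrable on $\mathbb C$ for every $\epsilon>0$, and $\Phi$ is holomorphic in a vertical strip containing the values of $h/t$.*

For a kernel $\sum_{j\le M}f_j(t,x)g_j(t,x')$ with D-algebraic factors, the Fredholm determinant on $(-\infty,h)$ and all the associated counting probabilities are polynomials in integrals (a). By independence, a determinantal average of indicators over $M$ CBMs is a polynomial in averages (b) and functions of $t$. Thus no finite $M$ suffices, whereas $M=N$ suffices for every unsoftened particle in the combinatorial limit.

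**Remark 1** We do not know whether exceptional drifts exist. The results concern one particle at one time. They do not exclude kernels of infinite rank, integro-differential equations, or equations in additional variables.

The proof combines a complete expansion of the right tail of $X_k(t)$ with Hölder's theorem on the Gamma function [Höl]. Differential transcendence in two variables goes back to Hilbert and Ostrowski [Ost]. In probability, a classification in a similar spirit was obtained for reflected Brownian motion by difference Galois theory [BEFHR]. We borrow the constant-term and Paley–Wiener contour arguments from the theory of spherical functions, and linearization by Kähler differentials from Johnson [Joh].

Section 2 collects the tools and derives the tail expansion. Sections 3, 4 and 5 prove the three statements above.

## 2 Whittaker Functions and the Right Tail

### 2.1 Facts from Differential Algebra

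**(D1)** The D-algebraic meromorphic functions on a domain form a field that is closed under differentiation. A function satisfying a nontrivial algebraic differential equation with coefficients in this field belongs to it [Kol, Section II.8]. In particular, if $Lf$ is D-algebraic for a nonzero linear differential operator $L$ with constant coefficients, then so is $f$.

**(D2)** The Gamma function is D-transcendental [Höl].

**(D3)** Let $f$ be meromorphic on a horizontal strip. If $f$ satisfies a nontrivial homogeneous linear differential equation and a nontrivial homogeneous linear difference equation with a real step, both over $\mathbb C(s)$, then $f\in\mathcal Q$ [SS, Corollary 5].

### 2.2 Estimates for Whittaker Functions

We use the following facts in each dimension $n\le N$. The dimension is read from the arguments, and $\mathbf 1=(1,\dots,1)$.

**(W1)** ([Giv]; see [OCo, Section 2].) Integrating over triangular arrays with $T_{n,l}=x_l$,

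$$
\psi_z(x)=\int\exp\Big\{\sum_{j=1}^nz_j\Big(\sum_{l\le j}T_{j,l}-\sum_{l<j}T_{j-1,l}\Big)-\sum_{l\le j<n}\big(e^{T_{j+1,l}-T_{j,l}}+e^{T_{j,l}-T_{j+1,l+1}}\big)\Big\}dT .
$$

This function is entire and symmetric in $z$, and $(\frac12\Delta-V)\psi_z=\frac12(z\cdot z)\psi_z$. The formula gives $|\psi_z|\le\psi_{\Re z}$ and

$$
\psi_z(x+h\mathbf 1)=e^{h\Sigma z}\psi_z(x),\quad \psi_{z+b\mathbf 1}(x)=e^{b\Sigma x}\psi_z(x),\quad \psi_z(x)=\psi_{-z}(-x_n,\dots,-x_1). \tag{2.1}
$$

**(W2)** ([STS]; see [BC, Section 4.1].) The transform $f\mapsto\int f\psi_z\,dx$ is unitary from $L^2(\mathbb R^n)$ onto the symmetric functions in $L^2(s_n\,dz)$. Its inverse is $F\mapsto\int F\psi_{-z}s_n\,dz$.

**(W3)** ([Sta]; see [OCo, (10)].) If $\Re z_l>\Re w_j$ for all $j,l$, then

$$
\int\Theta(x_1-h)\psi_w(x)\psi_{-z}(x)\,dx=e^{-hs}\prod_{j,l}\Gamma(z_l-w_j),\qquad s=\Sigma z-\Sigma w.
$$

By (2.1), integration along the direction $\mathbf 1$ factors out. For $\phi$ it produces $e^{-hs}\widehat\mu(s)/s$, and for $\Theta$ it produces $e^{-hs}\Gamma(s)$. Hence, when also $\Re s<\kappa$,

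$$
\int\phi(x_1-h)\psi_w(x)\psi_{-z}(x)\,dx=R(s)e^{-hs}\prod_{j,l}\Gamma(z_l-w_j), \tag{2.2}
$$

with absolute convergence.

**(W4)** ([Has]; see [BO, Section 4].) Put $c(z)=\prod_{j<l}\Gamma(z_l-z_j)$. If no difference $z_l-z_j$, $l\neq j$, is an integer, then

$$
\psi_z=\sum_{\sigma\in\mathfrak S_n}c(\sigma z)\chi_{\sigma z},\qquad \chi_z(x)=\sum_\beta\gamma_\beta(z)e^{(z-\beta)\cdot x}.
$$

Here $\beta=\sum_jn_j(e_{j+1}-e_j)$ with integers $n_j\ge0$. The coefficients are determined by $\gamma_0=1$ and

$$
\big(\tfrac12|\beta|^2-z\cdot\beta\big)\gamma_\beta=\sum_{j:\,n_j\ge1}\gamma_{\beta-e_{j+1}+e_j}.
$$

Suppose that $|\Re z|\le\frac14$, or that $\Re z$ is nonincreasing. Then the factor on the left has modulus at least $|\beta|^2/4$. Induction on $\ell=\sum n_j$ gives $|\gamma_\beta|\le C^\ell/\ell!^2$, and so

$$
|\chi_z(x)|\le e^{\Re z\cdot x}\sum_{\ell\ge0}\frac{(CV(x))^\ell}{\ell!^2}\le e^{\Re z\cdot x+C_0\sqrt{V(x)}}, \tag{2.3}
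$$

where $C_0$ depends only on $N$. In the same way, the terms with $n_p\ge1$ contribute at most $Ce^{-r_p}$ times the right side of (2.3).

**Lemma 2.1** *If $0\le A<A'$, then $|\psi_z(x)|\le Ce^{A'|x|-\sqrt{V(x)}}$ for $|\Re z|\le A$ and all $x$.*

*Proof* Let $\lambda\in\mathbb R^n$ be strictly increasing. In (W1) substitute $y_{lj}=e^{T_{j,l}-T_{j-1,l}}$ for $l<j$. The linear part of the exponent becomes $\lambda\cdot x+\sum(\lambda_j-\lambda_l)\log y_{lj}$. Of the exponential terms, keep only the $y_{lj}$ and $e^{T_{n-1,l}-T_{n,l+1}}=e^{-r_l}/y_{ln}$. Since $y/2+e^{-r}/y\ge e^{-r/2}$, we get

$$
\psi_\lambda(x)\le e^{\lambda\cdot x-\sqrt{V(x)}}\prod_{l<j}2^{\lambda_j-\lambda_l}\Gamma(\lambda_j-\lambda_l).
$$

Now let $\lambda$ be the nondecreasing rearrangement of $\Re z$, and put $\rho_j=j-(n+1)/2$. The function $\lambda\mapsto\psi_\lambda(x)$ is symmetric and convex, and $\lambda+\epsilon\rho$ majorizes $\lambda$. Thus $|\psi_z|\le\psi_\lambda\le\psi_{\lambda+\epsilon\rho}$. Take $\epsilon>0$ small. ∎

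Set $p=k-1$ and $m=N-p$. Split $x=(x',x'')\in\mathbb R^p\times\mathbb R^m$, and split $z$ likewise. Let $V^\circ(x)=V(x')+V(x'')$. With $J$ running over the $m$-element subsets of $\{1,\dots,N\}$, define

$$
\psi^\circ_z(x)=\sum_Jc_J(z)\psi_{z_{J^c}}(x')\psi_{z_J}(x''),\qquad c_J(z)=\prod_{j\in J,\ l\notin J}\Gamma(z_j-z_l).
$$

For $|\Re z|<\frac12$ this sum has at most simple poles, on the hyperplanes $z_j=z_l$. It is symmetric in $z$, so it is holomorphic there. If $p=0$, then $\psi^\circ=\psi$.

**Lemma 2.2** *Let $p\ge1$. There is $\eta>0$ such that, for $0<\epsilon<\frac14$ and $|\Re z|\le\epsilon/4$,*

$$
|\psi_z^\circ(x)|\le C_\epsilon(1+|z|)^Ce^{\epsilon|x|-\sqrt{V^\circ(x)}},\qquad |\psi_z(x)-\psi^\circ_z(x)|\le C_\epsilon(1+|z|)^Ce^{\epsilon|x|-\eta r_p}.
$$

*Proof* Let $\Pi(z)=\prod_{j<l}(z_l-z_j)$. For $|\Re z|\le\epsilon/2$, the products $\Pi(z)c_J(z)$ and $\Pi(z)c(\sigma z)$ grow at most polynomially. The terms of $\chi_z(x)$ with $n_p=0$ add up to $\chi_{z'}(x')\chi_{z''}(x'')$, because both series obey the same recursion. Summing these terms over $\sigma$ in (W4) gives $\psi^\circ_z$.

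Up to a factor $C_\epsilon(1+|z|)^Ce^{\epsilon|x|}$, Lemma 2.1 and (2.3) therefore bound $|\Pi\psi_z^\circ|$ by $e^{-\sqrt{V^\circ}}$. They bound $|\Pi(\psi_z-\psi_z^\circ)|$ by each of

$$
e^{-\sqrt{V^\circ}}\qquad\text{and}\qquad e^{-r_p+C_0\sqrt V}.
$$

For $r_p<0$ the first bound suffices. For $r_p\ge0$ we have $V\le V^\circ+1$, and a weighted geometric mean gives $Ce^{-\eta r_p}$ with $\eta=1/(1+C_0)$.

It remains to remove $\Pi$. The polynomial $w\mapsto\Pi(z+w\rho)$ has fixed degree and fixed nonzero leading coefficient. Hence its modulus is at least $c_\epsilon>0$ on some circle about $0$ of radius at most $\epsilon/(4|\rho|)$. Apply the maximum principle on that circle. ∎

**Lemma 2.3** *Allow $p=0$. Let $F$ be entire, symmetric in $z'$ and in $z''$, and $O(e^{-c|\Im z|^2})$ for some $c>0$ whenever $\Re z$ is bounded. Put*

$$
\check F(x)=\int F(z)\psi_{-z'}(x')\psi_{-z''}(x'')s_p(z')s_m(z'')\,dz .
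$$

*(a) $\check F(x)=O(e^{-A|x|})$ for every $A$.*

*(b) $\int\check F(x)\psi_{w'}(x')\psi_{w''}(x'')\,dx=F(w)$ for all complex $w$.*

*(c) The transform of $e^{tz\cdot z/2}F$ is bounded by $Ce^{-\lambda\cdot x+t|\lambda|^2/2}$, uniformly in $t\ge0$ and real $\lambda$ with $|\lambda|\le1$.*

*Proof* Since $s_n(z)=1/(n!\,c(z)c(-z))$, (W4) and symmetry give

$$
\check F(x)=\int F(z)\frac{\chi_{-z'}(x')\chi_{-z''}(x'')}{c(z')c(z'')}\,dz .
$$

By (2.3), in each block we may move the real part of the contour to $(0,\dots,0,A)$ or to $(-A,0,\dots,0)$. Every $y\in\mathbb R^n$ satisfies

$$
\max(y_n,-y_1)\ge\max_j|y_j|-n\log(1+V(y)).
$$

Choosing the better contour in each block, we get $|\check F|\le C_Ae^{-A|x|+C_1\sqrt{V^\circ}}$ for every $A$, with $C_1$ independent of $A$. Lemma 2.1 gives $|\check F|\le Ce^{|x|-\sqrt{V^\circ}}$. A weighted geometric mean proves (a).

Statement (b) holds for imaginary $w$ by (W2). By (a), both sides are entire.

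Let $B$ be a Brownian motion started at $x$. By the eigenvalue equation, Itô's formula and Lemma 2.1, the transform in (c) equals $\mathbb E[\check F(B(t))\exp(-\int_0^tV^\circ(B(t'))dt')]$. Now use $|\check F(y)|\le Ce^{-\lambda\cdot y}$. ∎

By (2.1),

$$
u^\nu(t,h)=e^{h\Sigma\nu-t\nu\cdot\nu/2}\int\phi(x_k)\psi_\nu(x)\vartheta_t(x+h\mathbf 1)\,dx. \tag{2.4}
$$

The bound (a) for $F=e^{tz\cdot z/2-h\Sigma z}$ is locally uniform in complex $(t,h)$ with $\Re t>0$. Hence $u^\nu(t,h)$ is jointly holomorphic in $(t,h,\nu)$ for $\Re t>0$.

### 2.3 Expansion of the Right Tail

We let $t\to\infty$ along rays $h=vt$ with $0<v<v_0$. The constant $v_0<1$ is small, and in particular $(m+1)v_0<\kappa$. Let $\mathbb D$ be the disc with diameter $(0,v_0)$, and let $\mathcal M$ be the field of meromorphic functions of $v\in\mathbb D$. With $\tau=1/t$, the derivations

$$
\partial_h=\tau\partial_v,\qquad\partial_t=-\tau v\partial_v-\tau^2\partial_\tau
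$$

act on the field $\mathcal M((\tau))$ of formal Laurent series. They also act on $E\,\mathcal M((\tau))$, where $E=(2\pi t)^{-m/2}e^{-mh^2/2t}$.

For an analytic function $\omega(z_1,\dots,z_m)$, define the formal series

$$
\mathcal I[\omega]=E\cdot(e^{-\tau\Delta/2}\omega)(v\mathbf 1).
$$

If $\omega$ grows at most exponentially on $\Re z=v\mathbf 1$, this is the Laplace expansion of $\int_{\Re z=v\mathbf 1}\omega\,e^{tz\cdot z/2-h\Sigma z}dz$. We have $\partial^\alpha\mathcal I[\omega]=\mathcal I[Q_\alpha\omega]$, where

$$
Q_\alpha(z)=(z\cdot z/2)^{\alpha_1}(-\Sigma z)^{\alpha_2}.
$$

Conjugating $\Delta$ by $e^{b\cdot z}$ gives the shift rule

$$
\mathcal I[e^{b\cdot z}\omega]=E\,e^{v\Sigma b-\tau b\cdot b/2}\,(e^{-\tau\Delta/2}\omega)(v\mathbf 1-\tau b),\qquad b\in\mathbb C^m. \tag{2.5}
$$

For $F(\nu)$ analytic at $0\in\mathbb C^N$ and symmetric in each of the two blocks, put

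$$
\mathcal DF=\lim_{\nu\to0}\sum_Jc_J(\nu)F(\nu_{J^c},\nu_J).
$$

The poles cancel as they do in $\psi^\circ$. Also $\mathcal DF=0$ if $F=O(|\nu|^{pm+1})$, so $\mathcal DF$ is a fixed finite combination of Taylor coefficients of $F$.

Let $\sigma_j=1$ for $j\ge k$ and $\sigma_j=-1$ for $j<k$. For a nonvanishing analytic function $G$, define

$$
\mathcal U[R,G]=\mathcal D\Big(e^{h\Sigma\nu''-t\nu''\cdot\nu''/2}\ \mathcal I\Big[R(\Sigma z-\Sigma\nu'')\,s_m(z)\prod_{l=1}^m\prod_{j=1}^NG(z_l-\nu_j)^{\sigma_j}\Big]\Big). \tag{2.6}
$$

Write $\widetilde R(v)=R(mv)$. The coefficient of each $E\tau^n$ in (2.6) is a universal polynomial in $v$, $1/G(v)$ and the derivatives of $G$ and $\widetilde R$ at $v$. It is linear in $\widetilde R$. Moreover,

$$
\partial_h\,\mathcal U[R,G]=\mathcal U[-sR,G]. \tag{2.7}
$$

**Lemma 2.4** *If $v_0$ is small enough, then for every $\alpha$ and every $v\in(0,v_0)$, the series $\partial^\alpha\mathcal U[R,\Gamma]$ is the asymptotic expansion of $(\partial^\alpha u^0)(t,vt)$ as $t\to\infty$.*

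*Proof* Replace $\psi$ by $\psi^\circ$ in both places in (1.1). Denote the resulting functions by $\vartheta_t^\circ$ and $u^{\circ,\nu}$. Symmetry and (1.2) give

$$
\vartheta_t^\circ=\check F,\qquad F(z)=e^{tz\cdot z/2}\Big/\prod_{j,l}\Gamma(z''_l-z'_j).
$$

*Evaluation of $u^{\circ,0}$.* Let $\nu$ be real and small compared with $v$, with distinct coordinates. Integrate over $x'$ by Lemma 2.3(b) in dimension $p$. Move the $z''$-contour to $\Re z''=v\mathbf 1$ and integrate over $x''$ by (2.2). The result is

$$
u^{\circ,\nu}=\sum_Jc_J(\nu)e^{h\Sigma\nu_J-t|\nu_J|^2/2}\int_{\Re z=v\mathbf 1}R(\Sigma z-\Sigma\nu_J)\prod_{l=1}^m\frac{\prod_{j\in J}\Gamma(z_l-\nu_j)}{\prod_{j\notin J}\Gamma(z_l-\nu_j)}\,e^{tz\cdot z/2-h\Sigma z}s_m(z)\,dz. \tag{2.8}
$$

Lemmas 2.2 and 2.3(a) let us send $\nu\to0$. We obtain a finite sum of Laplace integrals with coefficients polynomial in $(t,h)$. Hence $\partial^\alpha u^{\circ,0}$ has the stated expansion. This finishes the proof if $p=0$.

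*Comparison with $u^0$ for $p\ge1$.* By (2.4), the operator $\partial^\alpha$ inserts $Q_\alpha(z)$ into the integrals defining $\vartheta_t$ and $\vartheta^\circ_t$. With this insertion, put $D(x)=|\psi_0\vartheta_t-\psi_0^\circ\vartheta_t^\circ|$. For $t\ge1$, $|\lambda|\le1$ and any small $\epsilon>0$, Lemmas 2.1–2.3 give

$$
D\le Ce^{\epsilon|x|-\eta r_p},\qquad D\le Ce^{\epsilon|x|-\sqrt{V^\circ}-\lambda\cdot x+t|\lambda|^2/2}. \tag{2.9}
$$

We bound $\int|\phi(x_k-h)|D\,dx$ over three regions.

On $|x|>t$, the second bound with $\lambda=x/|x|$ gives $O(e^{-t/4})$.

On $|x|\le t$, $r_p>h/2$, the first bound gives $O(t^Ne^{\epsilon t-\eta vt/2})$.

On $|x|\le t$, $r_p\le h/2$, use the second bound with $\lambda=\frac v2e_p+v(e_k+\dots+e_N)$. In this region

$$
\lambda\cdot x\ge(m+\tfrac12)vx_k-\tfrac14vh-C\log(1+V^\circ),\qquad|\phi(x_k-h)|\le Ce^{(m+1/2)v(x_k-h)}.
$$

The contribution is therefore $O(t^Ne^{\epsilon t-(m/2+1/8)v^2t})$.

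Take $v_0$ so small that $(m/2+1)v_0^2<\min(1/4,\eta v_0/2)$, and then take $\epsilon=v^2/16$. All three contributions are exponentially smaller than $E$. ∎

## 3 Proof of Proposition 1.1

Here $m\ge2$. Assume that $u^0$ is D-algebraic, and write $\mathcal U=\mathcal U[R,\Gamma]$.

Split an equation for $u^0$ into parts that are homogeneous in the variables $u_\alpha=\partial^\alpha u^0$, and insert Lemma 2.4. Since $E$ decays exponentially, the nonzero part of lowest degree vanishes on $\mathcal U$. So there is a nonzero polynomial $\mathcal P$, homogeneous in the $u_\alpha$, with

$$
\mathcal P\big(t,h,(\partial^\alpha\mathcal U)_\alpha\big)=0. \tag{3.1}
$$

Choose such a $\mathcal P$ of least degree $d_0$ in the $u_\alpha$. Then $d_0\ge1$, and by minimality the operator

$$
L=E^{1-d_0}\sum_\alpha\frac{\partial\mathcal P}{\partial u_\alpha}\big(t,h,(\partial^\beta\mathcal U)_\beta\big)\,\partial^\alpha
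$$

is nonzero. Its coefficients lie in $\mathcal M((\tau))$.

Suppose now that $R$ is D-transcendental. We derive a contradiction in four steps.

*Step 1: a variation that preserves (3.1).* The functions $\widetilde R$ and $\Gamma$ may be differentially dependent, so we must vary them together.

Let $K\subset\mathcal M$ be the field generated over $\mathbb C(v)$ by $\widetilde R$, $\Gamma$ and their derivatives. The space $\Omega$ of Kähler differentials of $K/\mathbb C(v)$ is a left module over $K[\partial_v]$, with $\partial_v(f\,dg)=f'dg+f\,d(g')$ [Joh]. It is generated by $d\widetilde R$ and $d\Gamma$. The derivatives of $\widetilde R$ are algebraically independent, so their differentials are linearly independent. Thus $d\widetilde R$ is not a torsion element.

The ring $K[\partial_v]$ is left and right Euclidean, so every finitely generated module is the direct sum of a free module and a torsion module [Jac, Chapter 3]. Hence there is a module homomorphism $\Lambda:\Omega\to K[\partial_v]$ with $A=\Lambda(d\widetilde R)\ne0$. For an indeterminate $\xi$, define

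$$
\delta f=\Lambda(df)\,e^{\xi v}\in K[\xi]e^{\xi v},\qquad f\in K .
$$

This is a derivation that kills $\mathbb C(v)$ and commutes with $\partial_v$. Applying it to each coefficient of (3.1) gives $L(\delta\mathcal U)=0$.

*Step 2: separation of the two variations.* By the chain rule, $\delta\mathcal U=\mathcal U_1+\mathcal U_2$. Here $\mathcal U_1$ is (2.6) with $\widetilde R$ replaced by $Ae^{\xi v}$. The series $\mathcal U_2$ is (2.6) with the additional factor $\sum_{l,j}\sigma_j(\delta\Gamma/\Gamma)(z_l-\nu_j)$ inside $\mathcal I$.

Put $\zeta=\xi\tau$ and

$$
\mathcal B=\mathcal M[[\zeta,\tau]][\tau^{-1}]\subset\mathcal M[\xi]((\tau)).
$$

This ring contains $\xi$ and is stable under $\partial_t$ and $\partial_h$. Apply (2.5), with $b=\xi\mathbf 1/m$ for $\mathcal U_1$ and with $b=\xi e_l$ for $\mathcal U_2$. We find

$$
\mathcal U_1\in Ee^{\xi v-\xi^2\tau/(2m)}\mathcal B,\qquad \mathcal U_2\in Ee^{\xi v-\xi^2\tau/2}\mathcal B .
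$$

The operator $L$ preserves both spaces. So $L\mathcal U_1+L\mathcal U_2=0$ takes the form

$$
e^{-\xi^2\tau/(2m)}S_1+e^{-\xi^2\tau/2}S_2=0,\qquad S_1,S_2\in\mathcal B. \tag{3.2}
$$

Give $\xi^j\tau^l$ the weight $2l-j$. Then $\zeta$ and $\tau$ have weights $1$ and $2$, so an element of $\mathcal B$ has finitely many terms of each weight. The variable $y=\xi^2\tau$ has weight $0$. Each weight component of (3.2) is therefore an identity

$$
e^{-y/(2m)}q_1(y)+e^{-y/2}q_2(y)=0
$$

with Laurent polynomials $q_1,q_2$ over $\mathcal M$. Since $m\ge2$, the ratio of the two exponentials is not rational. Thus $q_1=q_2=0$, and $L\mathcal U_1=0$.

*Step 3: a linear equation independent of $h$.* For an arbitrary analytic $R_1$, the coefficient of $E\tau^n$ in $L\,\mathcal U[R_1,\Gamma]$ is $D_n\widetilde R_1$, for a fixed operator $D_n\in\mathcal M[\partial_v]$. Step 2 says that $D_nAe^{\xi v}=0$. Hence $D_nA=0$, and so $D_n=0$.

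Take $R_1=(-s)^j$ and use (2.7). This gives

$$
L\,\partial_h^j\,\mathcal U[1,\Gamma]=0\qquad\text{for all }j\ge0. \tag{3.3}
$$

Among the nonzero operators over $\mathcal M((\tau))$ that satisfy (3.3), choose $L_0$ with the fewest nonzero coefficients, and normalize one coefficient to $1$. The commutator $[\partial_h,L_0]$ also satisfies (3.3) and has fewer nonzero coefficients, so it vanishes. Thus $L_0$ has coefficients in $\mathbb C((\tau))$, and $L_0\,\mathcal U[1,\Gamma]=0$.

*Step 4: no such equation exists.* Each coefficient of $L_0\,\mathcal U[1,\Gamma]$ is a polynomial in $v$, $1/\Gamma$ and the derivatives of $\Gamma$. By (D2), it still vanishes when $\Gamma$ is replaced by any nonvanishing analytic $G$. Take $G(z)=\exp(\epsilon e^{\xi z})$ and differentiate at $\epsilon=0$. We obtain

$$
L_0\big(P_\xi\,\mathcal I[e^{\xi z_1}s_m]\big)=0,\qquad P_\xi=\mathcal D\Big(e^{h\Sigma\nu''-t\nu''\cdot\nu''/2}\sum_j\sigma_je^{-\xi\nu_j}\Big)\in\mathbb C[t,h,\xi]. \tag{3.4}
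$$

We check that $P_\xi\ne0$. If $p=0$, then $P_\xi=m$. Let $p\ge1$. Since $\mathcal D$ kills multiples of $\Sigma\nu$, we have

$$
\partial_\xi P_\xi|_{\xi=0}=-2\partial_hP,\qquad P=\mathcal D\big(e^{h\Sigma\nu''-t\nu''\cdot\nu''/2}\big).
$$

By homogeneity, the term of $P$ of degree $pm$ in $h$ is

$$
\lim_{\nu\to0}\sum_J\frac{e^{h\Sigma\nu_J}}{\prod_{j\in J,\,l\notin J}(\nu_j-\nu_l)}=\lim_{\nu\to0}\frac{\det[f_j(\nu_l)]}{\Pi(\nu)}.
$$

Here $f_1(w),\dots,f_N(w)$ are $1,\dots,w^{p-1},e^{hw},\dots,w^{m-1}e^{hw}$, and the equality is the Laplace expansion of the determinant. The limit is a nonzero multiple of their Wronskian at $0$. For $h\ne0$ it does not vanish, because these functions form a fundamental system for $\partial_w^p(\partial_w-h)^m$. So $\partial_hP\ne0$ and $P_\xi\ne0$.

By (2.5), the series in (3.4) is thus $Ee^{\xi v-\xi^2\tau/2}S$ with $0\ne S\in\mathcal B$. The prefactor is a constant times

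$$
t^{-m/2}\exp\Big\{-\frac{(h-\xi)^2+(m-1)h^2}{2t}\Big\}.
$$

Put $w=v-\zeta$. After conjugation by this prefactor, $\partial_t$ and $\partial_h$ act on $\mathcal B$ as multiplication by

$$
T=\tfrac12\big(w^2+(m-1)v^2\big)\qquad\text{and}\qquad H=-w-(m-1)v,
$$

plus terms that raise the order in $\tau$ at fixed $\zeta$.

Write $L_0=\tau^n(q(\partial_t,\partial_h)+O(\tau))$ with a nonzero polynomial $q$ over $\mathbb C$. The lowest order in $\tau$ of (3.4) gives $q(T,H)=0$, since $\mathcal M[[\zeta]]$ has no zero divisors. But the Jacobian of $(T,H)$ with respect to $(w,v)$ is $(m-1)(v-w)\not\equiv0$. So $T$ and $H$ are algebraically independent, and $q=0$. This contradiction proves the proposition. ∎

## 4 Proof of Theorem 1.2

Let $\mu^*$ be the reflection of $\mu$, so that $\widehat{\mu^*}(s)=\widehat\mu(-s)$. Displaying the dependence on $(k,\mu)$, the last identity in (2.1) gives

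$$
u^\nu_{k,\mu}(t,h)=\mu(\mathbb R)-u^{-\nu}_{N+1-k,\mu^*}(t,-h). \tag{4.1}
$$

The case $k=N$ therefore reduces to the case $k=1$.

### 4.1 Softenings of Gumbel Type

Let $k=1$ and $U(t,h)=\mathbb E^\nu[\Theta(X_1(t)-h)]$. As in [OCo, Corollary 4.2], (W3) gives

$$
U=e^{h\Sigma\nu-t|\nu|^2/2}\int\prod_{j,l}\Gamma(z_l-\nu_j)\,e^{tz\cdot z/2-h\Sigma z}s_N(z)\,dz,\qquad\Re z_l>\max_j\nu_j .
$$

By (1.2), $s_N$ is a finite sum of products of functions of one variable. So the integral is a polynomial in finitely many solutions of $\partial_t=\frac12\partial_h^2$, each entire in $h$. By (D1), $U$ and its complex translates in $h$ are D-algebraic.

By (1.1) and (2.1), the centre of mass of $X(t)$ is Gaussian and independent of the gaps. Hence $\mathbb E^\nu[e^{sX_1(t)}]$ has Gaussian decay on $i\mathbb R$, and

$$
-\partial_hu^\nu=\int\widehat\mu(s)\,\mathbb E^\nu[e^{sX_1(t)}]\,e^{-sh}ds .
$$

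If $R\in\mathcal Q$, write $qR=\sum q_je^{b_js}$ with polynomials $q\ne0$ and $q_j$. Then

$$
q(-\partial_h)\partial_hu^\nu(t,h)=\sum_jq_j(-\partial_h)\partial_hU(t,h-b_j).
$$

By (D1), $u^\nu$ is D-algebraic. This proves (i).

### 4.2 Interior Particles at Zero Drift

Let $1<k<N$, and suppose that $u^0$ is D-algebraic. By Proposition 1.1 and (4.1), both $\widehat\mu(s)/\Gamma(1+s)$ and $\widehat\mu(s)/\Gamma(1-s)$ are D-algebraic. Since $\widehat\mu\not\equiv0$, so is

$$
\frac{\pi s}{\sin\pi s}\cdot\frac{\Gamma(1+s)}{\Gamma(1-s)}=\Gamma(1+s)^2 .
$$

This contradicts (D2).

### 4.3 The First Particle at Zero Drift

Let $k=1$, and suppose that $u^0$ is D-algebraic. We prove that $R\in\mathcal Q$. Now $m=N$ and

$$
\partial^\alpha\mathcal U=\mathcal I\Big[\omega_\alpha\prod_lg(z_l)\Big],\qquad\omega_\alpha(z)=Q_\alpha(z)R(\Sigma z)s_N(z),\qquad g=\Gamma^N .
$$

By Proposition 1.1, each coefficient of (3.1) is a differential polynomial in $g$ with D-algebraic coefficients. By (D1) and (D2), it is the zero polynomial. So (3.1) holds for every analytic $g$.

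*Step 1: passage to point masses.* Fix $v\in\mathbb D$ with $\mathcal P(t,vt,\cdot)\not\equiv0$. Let $\mathcal P_0$ be the coefficient of the highest power of $t$ in this polynomial. It is nonzero and homogeneous in the $u_\alpha$, and it involves only indices with $|\alpha|\le d$ for some $d$.

Take $g(z)=\sum_{j=1}^nc_je^{\xi_jz}$ and put $\zeta_j=\xi_j\tau$. By (2.5),

$$
E^{-1}\mathcal I\Big[\omega_\alpha\prod_lg(z_l)\Big]=\sum_{j_1,\dots,j_N}\tilde c_{j_1}\cdots\tilde c_{j_N}\,(e^{-\tau\Delta/2}\omega_\alpha)(v-\zeta_{j_1},\dots,v-\zeta_{j_N}),
$$

where $\tilde c_j=c_je^{\xi_jv-\xi_j^2\tau/2}$. Identity (3.1) holds separately for each monomial in the $c_j$, so we may replace $\tilde c_j$ by $c_j$. It then becomes an identity in $\mathbb C[[\zeta_1,\dots,\zeta_n,\tau]][\tau^{-1}]$.

Take its lowest order in $\tau$, and continue analytically in $w_j=v-\zeta_j$. Since $\omega_\alpha$ is symmetric and vanishes when two arguments coincide, we obtain

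$$
\mathcal P_0\Big(\Big(\sum_{|S|=N}\omega_\alpha(w_S)\prod_{j\in S}c_j\Big)_\alpha\Big)=0\qquad\text{for all }n,\ c\in\mathbb C^n,\ w\in\mathbb D^n, \tag{4.2}
$$

where $S$ runs over subsets of $\{1,\dots,n\}$.

*Step 2: reduction to two variables.* Fix $N-2$ of the points at distinct positions $b_1,\dots,b_{N-2}$, and let their common weight tend to infinity. By homogeneity, only the sets $S$ that contain all of them survive in (4.2).

Keep the other points in a disc $\mathbb D'\subset\mathbb D$ that avoids the $b_l$. The factors $\prod_l(w_j-b_l)\sin\pi(w_j-b_l)$ of $s_N$ do not vanish there, so they can be absorbed into the $c_j$. We get

$$
\mathcal P_0\Big(\Big(\sum_{j<l}c_jc_l\,q_\alpha(w_j,w_l)F(w_j,w_l)\Big)_\alpha\Big)=0, \tag{4.3}
$$

where

$$
q_\alpha(z,w)=(z-w)Q_\alpha(z,w,b),\qquad F(z,w)=R(z+w+\Sigma b)\sin\pi(z-w).
$$

The polynomials $q_\alpha$, $|\alpha|\le d$, are linearly independent and have degree at most $2d+1$. Let $M$ be their number.

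Use (4.3) with $2d+2$ distinct points $w_l$ of weight $1$, and with $M$ further points $z_1,\dots,z_M$ of variable weights $c'\in\mathbb C^M$. The argument of $\mathcal P_0$ is then a polynomial map $\mathbb C^M\to\mathbb C^M$ whose image lies in a hypersurface. Its Jacobian at $c'=0$ must vanish, that is,

$$
\det_{\alpha,j}\Big[\sum_lq_\alpha(z_j,w_l)F(z_j,w_l)\Big]=0 .
$$

This holds for all $z_1,\dots,z_M$. So the $M$ functions $\sum_lq_\alpha(z,w_l)F(z,w_l)$ of $z$ are linearly dependent. In other words,

$$
\sum_{l=1}^{2d+2}q(z,w_l)F(z,w_l)=0
$$

for a nonzero polynomial $q$ of degree at most $2d+1$. The polynomials $q(\cdot,w_l)$ cannot all vanish. Hence the functions $F(\cdot,w)$, $w\in\mathbb D'$, span a space of dimension at most $2d+1$ over $\mathbb C(z)$.

*Step 3: translates of $R$.* For small $\epsilon\ne0$, the function $e^{i\pi(z-w)}R(z+w+\Sigma b)$ is a linear combination of $F(z,w)$ and $F(z+\epsilon,w-\epsilon)$. After shrinking $\mathbb D'$, the translates $R_w(z)=R(z+w+\Sigma b)$ therefore span a finite-dimensional space $W$ over $\mathbb C(z)$.

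Taking $w$ in an arithmetic progression with a small real step, we get a linear difference equation for $R$ over $\mathbb C(s)$. It continues $R$ meromorphically from the strip $|\Re s|<\kappa$ to $\mathbb C$.

Let $Y_1,\dots,Y_r$ be a basis of $W$. For each $w$ there is an integer $n$ such that the functions $z^jR_w$ and $z^jY_l$, $0\le j\le n$, are linearly dependent over $\mathbb C$. One value of $n$ serves uncountably many $w$. For this $n$, their Wronskian in $z$ vanishes identically in $(z,w)$. So they satisfy a linear relation with coefficients meromorphic in $w$.

The $z^jY_l$ are linearly independent, so this relation expresses $R_w$ as a combination of the $Y_l$ with coefficients rational in $z$ and meromorphic in $w$. Differentiating in $w$ at a generic point shows that all derivatives of $R_w$ lie in $W$. Hence $R$ also satisfies a linear differential equation over $\mathbb C(s)$. By (D3), $R\in\mathcal Q$.

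### 4.4 Other Drifts

Suppose that $(k,\mu)$ is not of Gumbel type. We have shown that $u^0$ is D-transcendental. Equivalently, every finite family of distinct monomials in $t$, $h$ and the $\partial^\alpha u^0$ is linearly independent.

For each such family, choose points $(t_j,h_j)$ at which the determinant of its values is nonzero. By Section 2.2, the same determinant for $u^\nu$ is an entire function of $\nu$, and it does not vanish at $0$. There are countably many families, and $u^\nu$ is D-transcendental whenever none of their determinants vanishes. Each zero set has measure zero in $\mathbb R^N$ and meets every line through the origin in a discrete set. This proves (ii). ∎

## 5 Proof of Corollary 1.3

The $h$-derivative of an integral (a) is $f(t,h)g(t,h)$. So the integral is D-algebraic by (D1).

An average (b) equals

$$
\frac t{2\pi}\int_{-\infty}^{h/t}dx\int_{\mathbb R}dy\;\Phi(x+iy)\,e^{-t((x-b)^2+y^2)/2}.
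$$

By the mean value property, $\Phi(z)=O(e^{\epsilon|z|^2})$ in every closed substrip of its strip of holomorphy, for every $\epsilon>0$. The average is thus analytic in $(t,h)$, and its $h$-derivative is

$$
e^{hb-tb^2/2}\int_{\Re z=h/t}\Phi(z)e^{tz^2/2-hz}dz .
$$

Locally the contour can be held fixed, so the last integral solves the heat equation. By (D1), the average is D-algebraic.

Functions of $t$ alone satisfy $\partial_hf=0$. Hence any polynomial as in the corollary is D-algebraic. If it agreed with $u^\nu$ on an open set, its equation would hold for $u^\nu$ everywhere by analyticity. This contradicts Theorem 1.2(ii). ∎

**Remark 2** The CBM formula printed in [Kat, Theorem 1.2] needs two corrections. Its threshold should be $h/t$. Also, its derivation moves the contour in (1.3) to $\Re z=x'/t$. This crosses poles of $\Phi_j$ when $x'/t<\nu_j-1$, and their residues must be kept. For example, take $N=1$ and $\nu=0$. Averaging over circles shows that, as $h\to\infty$, the uncorrected expression tends to

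$$
1-\mathbf E^0[\Gamma(1+Z(1/t))]=\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}e^{-tn^2/2}>0,
$$

whereas the true limit is $0$. The rank $N$ formula (1.3) is unaffected. Corollary 1.3 covers expressions of both forms, and our proofs use neither.
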